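# Stable Coefficient-Free Lipschitz Penalties on the Integer Lattice Need n+1 Adaptive Objective Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact projective penalty method evaluates the objective only at feasible points and needs no bound on its Lipschitz constant. On a convex set, one evaluation per point gives a Lipschitz penalty function. We determine the corresponding cost on several nonconvex sets. We consider deterministic procedures that choose feasible points adaptively and extend every Lipschitz objective, with a Lipschitz constant controlled by that of the objective. We require stability, meaning joint lower semicontinuity in the point and the objective, for affine objectives.

On $\mathbb Z^n$, exactly $n+1$ evaluations are needed, even for affine objectives. On the set of points with at most $k$ noninteger coordinates, the number is exactly $\lceil (n+1)/(k+1)\rceil$. On the grid $\{-N,\dots,N\}^n$ with the maximum norm there is a sharp threshold: two evaluations suffice if the Lipschitz constant may grow by the factor $2N$, and every smaller factor forces at least $n+1$.

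Randomization breaks the bound on $\mathbb Z^n$. We construct a stable exact Lipschitz penalty that is computed without error from $O(n^{0.754})$ expected evaluations. At least $\sqrt{n+1}$ are necessary, even without stability.

## 1 Introduction

Classical exact penalty functions [1, 2] require values of the objective at infeasible points and a sufficiently large coefficient. Norkin [3] removes both requirements. For minimizing a lower semicontinuous $f$ on a closed set $C\subseteq\mathbb R^n$, he proves that

$$F(x)=\min_{y\in\pi_C(x)}f(y)+M\,d_C(x) \tag{1}$$

has the same local and global minima for every $M>0$. Here $\pi_C$ and $d_C$ are the Euclidean projection and distance.

If $C$ is convex and $f$ is $L$-Lipschitz, then (1) costs one evaluation of $f$ and is $(L+2M)$-Lipschitz [4], [3, Sect. 3]. On nonconvex sets both properties can fail. For $C=\mathbb Z^n$, the function (1) is generally discontinuous, and it reads $2^n$ values at the centre of a unit cube. McShane's extension [5], with which it is compared in [3, Sect. 6], is Lipschitz on every set. However, it needs $L$ and a minimization over all of $C$. We ask how few evaluations can give a Lipschitz penalty when $L$ is not supplied.

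Whitney-type partitions of unity give extensions that use a number of values bounded in terms of $n$; see [6, 7]. For linear extension operators this number is called the depth. Fefferman, Israel and Luli [8] proved lower bounds on the depth in Sobolev spaces. Their argument uses linearity, so the evaluation points are fixed in advance.

Adaptive choice is a serious obstacle to such lower bounds. Krieg, Novak and Ullrich [9] showed that $\lceil\log_2 m\rceil+1$ adaptive continuous measurements recover a vector in $\mathbb R^m$ to any accuracy, although the Borsuk–Ulam theorem forces $m$ nonadaptive ones. We know of no earlier lower bound for adaptive, nonlinear evaluation of Lipschitz penalties or extensions.

The contribution of this paper consists of the following results. The terms are defined in Section 2.

- A stable deterministic procedure with bounded error on affine objectives needs as many evaluations as there are feasible points in the shortest affine representation of the worst point of $\mathbb R^n$ (Theorem 1).
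- This gives the exact cost of stable Lipschitz procedures on $\mathbb Z^n$ and on every skeleton of the cubic tiling (Theorem 2).
- On a finite grid, their cost jumps from $2$ to at least $n+1$ at an explicit value of the permitted Lipschitz factor (Theorem 3).
- On $\mathbb Z^n$, error-free randomization reduces the expected cost to $O(n^{0.754})$, and cannot reduce it below $\sqrt{n+1}$ (Theorems 4 and 5).

The proof of Theorem 1 adapts the observation of Kahn, Saks and Sturtevant [10] that a nonevasive simplicial complex is acyclic. Theorem 4 uses the randomized evaluation of game trees due to Snir [11] and Saks and Wigderson [12].

Section 2 describes the model, and Section 3 proves the general lower bound. Sections 4 and 5 treat integer constraints and finite grids. Section 6 concerns randomization, and Section 7 discusses what remains open.

## 2 Penalty procedures

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Lipschitz constants refer to $\|\cdot\|$. Outside Section 5, the choice of norm affects only constants.

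Fix a nonempty closed set $C\subseteq\mathbb R^n$. A *procedure with $q$ evaluations* receives $x\in\mathbb R^n$, asks for at most $q$ values $f(c_1),f(c_2),\dots$ with $c_j\in C$, and returns a real number $F_f(x)$. Each $c_j$, the decision to stop, and the output may be arbitrary functions of $x$ and the previous answers. The procedure knows $C$ and has no other information on $f$. It is deterministic unless stated otherwise.

We identify the space $\mathcal A$ of affine functions with $\mathbb R^{n+1}$. A procedure is called

- *Lipschitz* if, for every Lipschitz $f$ on $C$, we have $F_f=f$ on $C$ and $\operatorname{Lip}F_f\le\kappa(\operatorname{Lip}f)$, where $\kappa$ is a fixed finite nondecreasing function;
- *stable* if $(x,f)\mapsto F_f(x)$ is lower semicontinuous on $\mathbb R^n\times\mathcal A$;
- *exact* if $F_f$ on $\mathbb R^n$ and $f$ on $C$ have the same local and global minimizers.

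One procedure must serve all Lipschitz constants. This is what *coefficient-free* means here. For a Lipschitz procedure, stability holds as soon as $F_f(x)$ is lower semicontinuous in the coefficients of $f$ for each fixed $x$.

The main lower bound uses only stability and the following *bounded error* condition, in which $\omega$ is finite and nondecreasing:

$$|F_f(x)-f(x)|\le\omega(|\nabla f|),\qquad x\in\mathbb R^n,\ f\in\mathcal A. \tag{2}$$

If $d_C$ is bounded, every Lipschitz procedure satisfies (2), by comparison with a nearest feasible point.

**Example 1.** On $\mathbb Z^n$, formula (1) satisfies (2) with $\omega(r)=(r+M)\sqrt n/2$. It is also stable. Indeed, if $(x_j,f_j)\to(x,f)$, then the minimizing points $y_j\in\pi_C(x_j)$ are bounded, and their cluster points lie in $\pi_C(x)$. So Theorem 1 below covers (1), although (1) is not Lipschitz.

We use two classical facts. Let $H_c^*$ denote sheaf cohomology with compact supports and coefficients in $\mathbb Z/2$. It is contravariant for proper continuous maps, and $H_c^n(\mathbb R^n)\ne0$. Call a locally compact Hausdorff space *null* if all its groups $H_c^j$ vanish. The empty set and the closed half-spaces $[0,\infty)\times\mathbb R^r$ are null.

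**Proposition 1** [13, Sects. 2.5–2.6]. (Vanishing along fibres). *If $g:Z\to Y$ is a continuous map of locally compact Hausdorff spaces and every fibre $g^{-1}(y)$ is null, then $Z$ is null.*

This is proper base change: the stalks of $R^jg_!(\mathbb Z/2)$ are the groups $H_c^j(g^{-1}(y))$, and the Leray spectral sequence gives the conclusion. The map $g$ need not be proper.

**Proposition 2** [14, Ch. IV]. (Lebesgue's covering theorem). *If an $n$-dimensional cube is covered by finitely many closed sets, none of which meets two opposite facets, then some point belongs to at least $n+1$ of them.*

## 3 The lower bound for adaptive procedures

Suppose that $y\in\mathbb R^n$ is not an affine combination of $q$ points of $C$. Then $q$ evaluations never determine the value at $y$ of an affine objective. The following lemma turns this observation into a topological obstruction.

**Lemma 1.** (A no-retraction lemma). *Let $y$ be such a point, and consider a stable procedure with $q$ evaluations. For a closed set $X\subseteq\mathbb R^n$ and $s\in\mathbb R$, put*

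$$Z=\{(x,f)\in X\times\mathcal A:\ f(y)\ge s,\ F_f(x)\le0\}. \tag{3}$$

*Then $Z$ is closed and null. Consequently, there are no continuous maps $\iota:\mathbb R^n\to Z$ and $\Theta:Z\to\mathbb R^n$ with $\Theta$ proper and $\Theta\circ\iota=\mathrm{id}$.*

*Proof.* Stability makes $Z$ closed, hence locally compact. Fix $x\in X$ and consider the decision tree of the procedure at $x$. The affine objectives that reach a given node form an affine subspace

$$A=\{f\in\mathcal A:\ f(c_1)=b_1,\dots,f(c_j)=b_j\},\qquad j\le q.$$

We show by induction from the leaves that the closed set $Z_A=\{f\in A:(x,f)\in Z\}$ is null. We may assume that $A$ is nonempty.

At a leaf, $F_f(x)$ is constant on $A$. Hence $Z_A$ is either empty or equal to $\{f\in A:f(y)\ge s\}$. Since $y$ is outside the affine hull of $c_1,\dots,c_j$, some affine function vanishes at these points but not at $y$. Therefore $f\mapsto f(y)$ is nonconstant on $A$, and the latter set is a closed half-space of $A$. In both cases $Z_A$ is null.

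At an inner node, let $c$ be the next evaluation point. The fibres of the continuous map $Z_A\to\mathbb R$, $f\mapsto f(c)$, are the sets $Z_{A'}$ of the children. They are null by induction, so $Z_A$ is null by Proposition 1.

At the root we conclude that the fibre of $Z\to X$ over $x$ is null. This holds for every $x$, so Proposition 1 shows that $Z$ is null.

Suppose that $\iota$ and $\Theta$ exist. For compact $Q\subseteq Z$, the closed set $\iota^{-1}(Q)$ lies in $\Theta(Q)$, so $\iota$ is proper. Then the identity of $H_c^n(\mathbb R^n)\neq0$ factors through $H_c^n(Z)=0$, a contradiction. $\square$

No regularity of the evaluation points, as functions of $x$ or of the answers, was used.

**Theorem 1.** (The general lower bound). *If some point of $\mathbb R^n$ is not an affine combination of $q$ points of $C$, then no stable procedure with $q$ evaluations satisfies (2).*

*Proof.* Suppose that such a procedure exists, and let $y$ be such a point. Write affine objectives as $f(x)=a+\langle v,x-y\rangle$. Take $X=\mathbb R^n$ and $s=-\omega(0)$ in (3). Put

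$$\alpha(r)=1+\omega(0)+\int_r^{r+1}\omega(t)\,dt.$$

This function is continuous, and $\alpha(r)\ge1+\omega(0)+\omega(r)$. Define

$$\iota(z)=(y+z,\,s,\,0),\qquad \Theta(x,a,v)=x-y-\alpha(|v|)\,v.$$

By (2), the constant objective $s$ has $F_s\le0$ everywhere. So $\iota$ takes values in $Z$, and clearly $\Theta\circ\iota=\mathrm{id}$.

It remains to check that $\Theta$ is proper. On $Z$, condition (2) gives

$$s\le a\le\omega(|v|)-\langle v,x-y\rangle. \tag{4}$$

Thus $\langle v,x-y\rangle\le\alpha-1$, where $\alpha=\alpha(|v|)\ge1$. For $|v|\ge1$ it follows that

$$\langle v,\Theta\rangle\le\alpha-1-\alpha|v|^2=-|v|^2-(\alpha-1)(|v|^2-1)\le-|v|^2.$$

Hence $|v|\le\max\{1,|\Theta|\}$ on $Z$. A bound on $\Theta$ therefore bounds $v$, then $x$, and finally $a$ by (4). Since $Z$ is closed, $\Theta$ is proper. This contradicts Lemma 1. $\square$

## 4 The case of integer constraints

We use the barycentric subdivision of the tiling by cubes with vertices in $2\mathbb Z^n$, also known as the Union Jack triangulation [15]. Its vertex set is $\mathbb Z^n$. Each simplex has vertices $z_0,\dots,z_n$, where $z_i$ has exactly $i$ odd coordinates and $z_i-z_{i-1}$ is a signed coordinate vector. Every simplex lies in a unit cube of the integer lattice.

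Let $u_1\ge\dots\ge u_n$ be the distances of the coordinates of $x$ to $2\mathbb Z$, in decreasing order. Put $u_0=1$ and $u_{n+1}=0$. In a simplex containing $x$ we have $x=\sum_i\lambda_iz_i$ with $\lambda_i=u_i-u_{i+1}$. Each $u_i$ is 1-Lipschitz, so

$$\sum_{i=0}^n|\lambda_i(x)-\lambda_i(x')|\le2n\|x-x'\|. \tag{5}$$

The formulas below involve only vertices with $\lambda_i>0$, so they agree on common faces. It therefore suffices to check Lipschitz bounds on each closed simplex.

For $0\le k\le n$, let $C_k$ be the set of points with at most $k$ noninteger coordinates. Thus $C_0=\mathbb Z^n$, and $C_k$ is connected for $k\ge1$.

**Theorem 2.** (Exact evaluation counts). *The least number of evaluations of a stable Lipschitz procedure for $C_k$ is*

$$\Big\lceil\frac{n+1}{k+1}\Big\rceil .$$

*The lower bound already holds for affine objectives. The upper bound is attained with $\kappa(L)=8nL$. For $\mathbb Z^n$ and any $M>0$, the number $n+1$ is also attained by an exact procedure with $\kappa(L)=n(2L+M)$.*

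*Proof. Lower bound.* The set $C_k$ is a countable union of $k$-dimensional affine subspaces. Any $q$ of them lie in an affine subspace of dimension at most $q(k+1)-1$. If $q(k+1)\le n$, the affine combinations of $q$ feasible points therefore form a set of measure zero. Since $d_{C_k}$ is bounded, (2) holds, and Theorem 1 applies.

*Upper bound.* Write $2x=\sum_i\lambda_iz_i$ as above. Put $w_i=z_i/2$ for $i\le k$ and $w_i=\lfloor z_i/2\rfloor$ for $i>k$, rounding coordinatewise. Split $\{0,\dots,n\}$ into consecutive blocks $I_0,I_1,\dots$ of length $k+1$, the last possibly shorter.

Within one block, the points $w_i$ have common integer coordinates outside at most $k$ positions. So their convex hull lies in $C_k$. Define

$$\Lambda_j=\sum_{i\in I_j}\lambda_i,\qquad p_j=\frac1{\Lambda_j}\sum_{i\in I_j}\lambda_iw_i,\qquad F_f(x)=\sum_{j:\,\Lambda_j>0}\Lambda_jf(p_j).$$

This uses at most $\lceil(n+1)/(k+1)\rceil$ evaluations. If $x\in C_k$, then $\lambda_i=0$ for $i>k$, so $F_f(x)=f(x)$.

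Let $2x$ and $2x'$ lie in one simplex, and let $f$ be $L$-Lipschitz. Subtracting a constant, assume $f(w_0)=0$. Then $|f(p_j)|,|f(p_j')|\le L$. Put $\delta_j=\sum_{i\in I_j}|\lambda_i-\lambda_i'|$. If $\Lambda_j,\Lambda_j'>0$, then

$$\Lambda_j'(p_j-p_j')=\sum_{i\in I_j}(\lambda_i'-\lambda_i)(p_j-w_i),$$

and this vector has norm at most $\delta_j$. Hence $|\Lambda_jf(p_j)-\Lambda_j'f(p_j')|\le2L\delta_j$. The same bound is immediate if $\Lambda_j$ or $\Lambda_j'$ vanishes. Summing and applying (5) to $2x$ and $2x'$ gives $\operatorname{Lip}F_f\le8nL$. The procedure is linear in $f$ and hence stable.

*An exact penalty on $\mathbb Z^n$.* Write $x=\sum_i\lambda_iz_i$ and $f_i=f(z_i)$, and set

$$F_f(x)=\sum_i\lambda_if_i+\sum_{i<j}\lambda_i\lambda_j\big(|f_i-f_j|+M\big). \tag{6}$$

All partial derivatives with respect to the $\lambda_i$ lie in one interval of length $2L+M$. Since $\sum_i\lambda_i=1$, inequality (5) gives $\operatorname{Lip}F_f\le n(2L+M)$. The function is continuous in the values $f_i$, so the procedure is stable.

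If $\lambda_i,\lambda_j>0$ with $i\ne j$, then (6) is strictly concave along the direction $z_i-z_j$. So there are no local minima outside $\mathbb Z^n$. For $x\ne z_i$ near a vertex $z_i$,

$$F_f(x)-f_i\ge\sum_{j\ne i}\lambda_j\big(\lambda_iM-(1-\lambda_i)|f_i-f_j|\big)>0.$$

So every lattice point is a local minimizer of $F_f$, as it is of $f$ on the discrete set $\mathbb Z^n$. Finally, $F_f(x)>\min_if_i$ outside $\mathbb Z^n$, so the global minimizers coincide as well. $\square$

**Remark 1.** An affine objective is determined by $n+1$ suitable values. On $\mathbb Z^n$, computing a single value of a stable Lipschitz penalty thus costs, in the worst case, as much as learning the whole affine objective.

## 5 The case of a finite feasible set

Let $C=\{-N,\dots,N\}^n$ with an integer $N\ge1$. Following the form of the bound $L+2M$ for convex sets, say that a Lipschitz procedure has *factor* $K\ge0$ if

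$$\operatorname{Lip}F_f\le K\operatorname{Lip}f+M$$

for all $f$, with some constant $M$ independent of $f$.

**Theorem 3.** (A sharp threshold). *In the maximum norm, the following statements hold.*

*(a) Every stable procedure with factor $K<2N$ needs at least $n+1$ evaluations.*

*(b) There is a stable procedure with factor $2N$ and two evaluations. No procedure with a finite factor uses only one evaluation.*

*(c) There is a stable procedure with factor $n$ and $n+1$ evaluations.*

*In particular, if $2N>n$, the least number of evaluations of a stable procedure is $n+1$ for $n\le K<2N$, and is $2$ for $K\ge2N$.*

*Proof.* Let $X=[-N,N]^n$. Every point of $X$ is within distance $1/2$ of $C$.

(a) Suppose that $n$ evaluations suffice. Choose $y$ with $\|y\|\le N-K/2$ outside the finitely many affine hulls of $n$ points of $C$. Write $f(x)=a+\langle v,x-y\rangle$, so that $\operatorname{Lip}f\le\|v\|_1$. Define $Z$ by (3) with $s=-nN-M/2$. If $c\in C$ and $\|x-c\|\le1/2$, then

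$$|F_f(x)-a-\langle v,c-y\rangle|\le\tfrac12(K\|v\|_1+M). \tag{7}$$

On $Z$, inequality (7) bounds $a$ from above in terms of $v$, while $a\ge s$ and $x\in X$. So $\Theta(x,a,v)=v$ is proper.

Define $\xi(v)\in X$ by $\xi_i(v)=-N\max\{-1,\min\{1,v_i\}\}$, and round it to a nearest $c\in C$. If $|v_i|\ge1$, then $v_ic_i=-N|v_i|$. Otherwise $v_ic_i\le0\le N-N|v_i|$. Hence $\langle v,c\rangle\le nN-N\|v\|_1$. For $a=s$, inequality (7) now gives

$$F_f(\xi(v))\le s+nN+\tfrac M2-\big(N-\|y\|-\tfrac K2\big)\|v\|_1\le0.$$

So $\iota(v)=(\xi(v),s,v)$ is a continuous map into $Z$ with $\Theta\circ\iota=\mathrm{id}$. This contradicts Lemma 1.

(b) Coordinatewise clipping to $X$ is 1-Lipschitz, so it suffices to define $F_f$ on $X$. With $c$ a nearest point of $C$, put

$$F_f(x)=f(0)+(1-2\|x-c\|)\big(f(c)-f(0)\big).$$

On each cell $\|x-c\|\le1/2$, this function is $2N\operatorname{Lip}f$-Lipschitz. It equals $f(0)$ wherever two cells meet, and it equals $f$ on $C$. It is linear in $f$, hence stable.

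Now suppose that $F_f(x)=\Psi_x(f(r(x)))$ with $r(x)\in C$. Constant objectives give $|\Psi_x(t)-t|\le M/2$ for $x\in X$. Let $x,x'\in X$ with $r(x)\ne r(x')$. The objective that equals $t>0$ at $r(x)$ and vanishes elsewhere gives

$$t-M\le(Kt+M)\|x-x'\|.$$

Letting $t\to\infty$, we obtain $K\|x-x'\|\ge1$. Thus $r$ is locally constant on $X$, hence constant. This contradicts $F_f=f$ on $C$.

(c) Clip to $X$ and use $\sum_i\lambda_if(z_i)$. The box $X$ is a union of simplices, and (5) gives the factor $n$. $\square$

## 6 Randomized evaluation

An *error-free randomized procedure* uses, for each $x$, a random decision tree. Every realization must return the same value $F_f(x)$ for every Lipschitz $f$. A solver therefore sees one fixed penalty function. The cost is the supremum over $x$ and $f$ of the expected number of evaluations.

**Theorem 4.** (A sublinear exact penalty). *For $C=\mathbb Z^n$ and any $M>0$, there is a stable, exact, Lipschitz procedure that has an error-free randomized implementation of cost $O(n^{\log_2\gamma})$, where*

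$$\gamma=\frac{1+\sqrt{33}}4,\qquad\log_2\gamma<0.754.$$

By Theorem 2, every deterministic implementation of the same function needs $n+1$ evaluations.

*Proof. Construction.* Take a complete binary tree of height $h=\lceil\log_2(n+1)\rceil$ whose levels are alternately labelled min and max. Assign the weights $\lambda_0(x),\dots,\lambda_n(x)$ to $n+1$ fixed leaves, and weight zero to the others. The weight of a node is the sum of the weights of the leaves below it. A node is *active* if its weight is positive.

An active leaf $i$ has value $f(z_i)$. A node with one active child takes the value of that child. Suppose that both children are active, with weights $\Lambda_1\ge\Lambda_2$ and values $G_1,G_2$. Put

$$\tau=\Lambda_2/\Lambda_1,\qquad\beta(\tau)=M(1/\tau-\tau),$$

and give the node the value

$$G=\begin{cases}\min\{G_1,\ G_2+\beta(\tau)\}+M\tau&\text{at a min node},\\ \max\{G_1,\ G_2-\beta(\tau)\}+M\tau&\text{at a max node}.\end{cases} \tag{8}$$

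For $\tau=1$, the order of the children does not matter. Let $F_f(x)$ be the value of the root. Clearly $F_f=f$ on $\mathbb Z^n$.

*Regularity.* Formula (8) gives

$$\min\{G_1,G_2\}<G\le\max\{G_1,G_2\}+M. \tag{9}$$

Fix a simplex on whose vertices the values of $f$ differ by at most $L$. By (9), the values of any two active nodes differ by at most $D=L+hM$. Put $\tau_0=M/(D+M)$. For $\tau\le\tau_0$ we have $\beta(\tau)\ge D$, and hence

$$G=G_1+M\tau. \tag{10}$$

This also holds for $\tau=0$.

The value of a node depends on the weights only through the normalized vector of leaf weights below it. We claim that it is a Lipschitz function of this vector, with a constant depending only on $n,L,M$.

Argue by induction on the height, with $\Lambda_1+\Lambda_2=1$. Where $\tau\le\tau_0$, formula (10) applies and $\Lambda_1\ge1/2$. Where $\tau\ge\tau_0$, both weights are at least $\tau_0/2$. Counting both orders of the children, we obtain four closed convex pieces. On each piece, the value is a composition of maps with bounded Lipschitz constants, and the formulas agree on overlaps. This proves the claim.

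By (5), the procedure is Lipschitz. The root value is also 1-Lipschitz in the vector $(f(z_i))_i$, so the procedure is stable.

*Exactness.* Let $x\ne z_i$ be sufficiently close to a vertex $z_i$. Then (10) applies along the whole path from the root to leaf $i$. So $F_f(x)=f(z_i)+M\sum\tau>f(z_i)$.

Let $x\notin\mathbb Z^n$, and take the highest node with two active children. Its value is $F_f(x)$. Vary the ratio of the two weights while keeping the proportions inside each subtree fixed. This moves $x$ within its face and leaves $G_1,G_2$ unchanged.

At a max node, decreasing $\tau$ strictly decreases (8). At a min node,

$$G=\min\{G_1+M\Lambda_2/\Lambda_1,\ G_2+M\Lambda_1/\Lambda_2\},$$

and a term attaining the minimum can be strictly decreased. So $x$ is not a local minimizer. By (9), $F_f(x)>\min_if(z_i)$, so the global minimizers also coincide.

*Evaluation.* Fix $x$ and push the additive constants in (8) down to the leaves. In each maximal inactive subtree, give all leaves the value $+\infty$ if its parent is a min node, and $-\infty$ otherwise. Then $F_f(x)$ is the value of an alternating min–max tree, and each leaf costs at most one evaluation.

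Comparing the value of a subtree with a given number is an AND–OR tree problem. Following [11, 12], examine the two children in random order and skip the second when possible. At height $j$, let $a_j$ be the worst expected cost when the outcome requires both children, and let $b_j$ be the worst expected cost for the other outcome. Alternation gives

$$a_j\le2b_{j-1},\qquad b_j\le a_{j-1}+\tfrac12b_{j-1}.$$

Since $\gamma^2=\gamma/2+2$, both quantities are $O(\gamma^j)$.

To compute the exact value of a node, compute that of a random child and test whether the other child is strictly better. Compute the second value only if it is. This happens with probability at most $1/2$. The worst expected cost therefore satisfies $V_j\le\frac32V_{j-1}+O(\gamma^j)$. As $\gamma>3/2$, we obtain $V_h=O(\gamma^h)$. $\square$

A *certificate* for $(x,f)$ is a set $S\subseteq C$ such that $F_g(x)=F_f(x)$ for every Lipschitz $g$ that agrees with $f$ on $S$. The points evaluated in any run of an error-free procedure form a certificate. The next proof combines the standard fact that certificates of different outputs intersect [16] with Proposition 2.

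**Theorem 5.** (A lower bound without stability). *Every deterministic or error-free randomized Lipschitz procedure for $\mathbb Z^n$ has cost at least $\sqrt{n+1}$.*

*Proof.* If the cost is $q<\infty$, every pair $(x,f)$ has a certificate with at most $q$ points. Put

$$H=\kappa(0)+\kappa(1)+2,\qquad\delta=\frac1{2\kappa(H)}.$$

For $z\in\delta\mathbb Z^n$, consider the 1-Lipschitz objective $f_z(c)=\max\{0,H-\|c-z\|\}$. Comparison with nearest lattice points gives

$$F_{f_z}(z)-F_0(p)\ge H-\tfrac12-\tfrac12\kappa(1)-\tfrac12\kappa(0)\ge1\qquad\text{for all }p\in\mathbb R^n. \tag{11}$$

Choose a certificate for $(z,f_z)$ with at most $q$ points, and let $A(z)$ be its part on which $f_z>0$. Let $S(p)$ be a certificate for $(p,0)$ with at most $q$ points.

We claim that $A(z)$ meets $S(p)$ whenever $\|z-p\|\le\delta$. Otherwise, let $g=f_z$ on $A(z)$ and $g=0$ elsewhere. This objective is $H$-Lipschitz, and it agrees with $f_z$ and with $0$ on their respective certificates. So the left side of (11) equals $F_g(z)-F_g(p)\le\kappa(H)\delta=1/2$, a contradiction.

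Take a continuous partition of unity $(\mu_z)_{z\in\delta\mathbb Z^n}$ with $\mu_z$ supported within distance $\delta$ of $z$. For $c\in\mathbb Z^n$ put

$$\varphi_c(p)=\sum_{z:\,c\in A(z)}\mu_z(p).$$

Then $\sum_c\varphi_c(p)\le q$, and the claim gives $\sum_{c\in S(p)}\varphi_c(p)\ge1$. Hence the closed sets $\{\varphi_c\ge1/q\}$ cover $\mathbb R^n$, and each point belongs to at most $q^2$ of them. The set with index $c$ lies within distance $H+\delta$ of $c$. Applying Proposition 2 to a sufficiently large cube gives $q^2\ge n+1$. $\square$

**Remark 2.** The function of Theorem 4 has certificates of size $O(\sqrt n)$. To certify a lower bound on its value, keep one child at each max node and both children at each min node. To certify an upper bound, do the reverse. Thus $\sqrt n$ is the exact order of the certificate size. In particular, the bound $n+1$ cannot be proved by exhibiting an objective for which $n+1$ values all matter.

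## 7 Discussion and conclusions

For stable deterministic procedures, the one-evaluation Lipschitz property of (1) on convex sets does not extend to integer constraints. No such procedure, however adaptive or nonlinear, uses fewer than $n+1$ values on $\mathbb Z^n$, and the exact penalty (6) attains this number. On a finite grid, the same lower bound holds for every Lipschitz factor below $2N$.

The results have the following limits.

- All lower bounds concern procedures that serve every Lipschitz constant at once. They say nothing about procedures that are given a bound on it.
- The upper bounds for $C_k$ with $k\ge1$ and in Theorem 3 are Lipschitz extensions. We do not claim that they preserve local minima without an additional penalty term.
- Without stability, we have shown only that the deterministic cost on $\mathbb Z^n$ lies between $\sqrt{n+1}$ and $n+1$.
- The best exponent for error-free randomized evaluation lies between $1/2$ and $0.754$. We do not know whether a sublinear cost is compatible with a bound of the form $KL+M$, since Theorem 4 gives only a finite bound $\kappa(L)$.
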